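# What Synthetic Voltage Phasors Reveal: Rigidity and Exact Snapshot Counts for Distribution Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent proposal for sharing grid data draws random loads with fixed power factors, solves AC power flow on the true network, and publishes the voltage phasors. Its differential privacy (DP) guarantee for the admittance matrix compares networks that have the same voltage manifold. We ask which networks these are, and how many released snapshots rule out all the others. Under an explicit nondegeneracy condition, the manifold determines the network up to a common scale factor and shunts that act as loads. The guarantee therefore covers no change in the topology of the reduced network, and a single snapshot detects a given line switch with probability one. An observer with no side information recovers a feeder of maximum degree $\Delta$ from $2\Delta+1$ snapshots. When the power factors are public, we find the exact number of snapshots needed for generic admittances. With unknown topology and $n$ load buses it is $n+2$, one more than if every current were measured too. With known topology it is given, for every graph, by a formula combining edge density and toughness. All results hold for the exact AC equations and allow the loads to be dependent.

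## I. Introduction

Learning-based tools for distribution grids, including Grid Foundation Models, need voltage data that obey the power flow equations. Utilities hesitate to supply such data because voltages carry information about customers and about the network.

Campbell et al. [1] propose to address both concerns at once. They sample loads from a DP generative model and release the resulting voltage phasors with no further noise. Each load has a fixed power factor, so a released vector lies on an $n$-dimensional manifold $\mathcal M_Y\subset\mathbb C^n$ that depends on the admittance matrix $Y$. Their privacy bound applies to nearby matrices with $\mathcal M_{Y'}=\mathcal M_Y$. These are described in [1] as a family of dimension $n^2-n$ that includes line switching. The sequel [2] keeps the condition and claims protection for those switching operations that satisfy it. Neither paper solves the equation $\mathcal M_{Y'}=\mathcal M_Y$. We solve it, and then determine how many points of the manifold identify the network.

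### A. Voltage Data as a Source of Network Information

Exact identification of $Y$ has mostly been studied with both voltages and currents observed. Yuan et al. [3] formulate this inverse power flow problem, and Li, Werner and Low [4] bound its sample complexity for sparse graphs. The closest work on snapshot counts is by Rin et al. [5], [6], who relate the problem to graph rigidity. For a shunt-free network on $n+1$ nodes, they show that $n$ voltage and current snapshots are necessary and sufficient when the topology is unknown. They also give the count for trees and for a complete graph minus an edge. For other graphs they give a rank condition.

Methods that use only voltages usually assume a statistical model for the injections and converge as the sample grows [7]. The nearest precedent for our approach is [8], where the conservation law at a zero-injection bus reveals its neighbors in a linearized model. What an AC measurement manifold determines has also been studied for branch flows [9].

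**Table I. Snapshots needed for exact identification.**

| Work | Data | Unknown topology | Known topology |
|---|---|---|---|
| [5], [6] (no shunts) | voltages, currents | $n$ | trees; complete graph minus an edge |
| Theorem 2 | voltages | at most $2\Delta+1$ | at most $2\Delta+1$ |
| Theorem 3 | voltages, power factors | exactly $n+2$ | exact formula for every graph |

### B. From Fixed Power Factors to the Admittance Matrix

Consider a leaf $k$ fed from bus $j$ through an impedance $z$. The argument of $v_j/v_k-1$ equals the angle of $z$ minus the power factor angle of the load, whatever the size of the load. In the same way, every bus and every snapshot give one real linear equation in $Y$ from which the random load is absent. No amount of noise in the active loads affects these equations. The question is how much they determine.

### C. Contributions

- **The adjacency class.** Unless two buses are locked in the sense of Definition 1, the manifold fixes the network up to $n+1$ real parameters, none of which changes the topology (Theorem 1, Corollary 1).
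- **Reconstruction without side information.** For every such feeder, $2\Delta+1$ snapshots recover the topology, the line admittances up to a common factor, and the differences between power factor angles. On trees this is optimal to within one snapshot (Theorem 2).
- **Exact snapshot counts.** With public power factors, we determine the generic number of snapshots on every graph, with and without knowledge of the topology (Theorem 3).

## II. System Model

### A. Kron-Reduced Network

After zero-injection buses are eliminated, there remain a slack bus $0$ with $v_0=1$ and load buses $[n]=\{1,\dots,n\}$, where $n\ge2$. The injected currents are $Yv+b$. A *network* is a pair $(Y,b)$ with $Y=Y^\top\in\mathbb C^{n\times n}$ and $b\in\mathbb C^n$, and we write $Y_{k0}=b_k$. The diagonal of $Y$ is unrestricted, so shunts are allowed.

The graph $G$ of the network has vertices $0,\dots,n$ and an edge $kj$ whenever $k\ne j$ and $Y_{kj}\neq0$. Let $\Delta$ be the largest degree of a load bus in $G$.

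### B. Injection Model

Bus $k$ draws active power $p_k>0$ at a fixed power factor angle $\theta_k\in(-\pi/2,\pi/2)$. Put $\omega_k=1-\mathrm i\tan\theta_k$. A *snapshot* is a voltage vector released at a time of zero irradiance, such as any night-time step of the daily trajectories in [1]. It satisfies

$$\bar v_k\,(Yv+b)_k=-\omega_kp_k,\qquad k\in[n].\tag{1}$$

**Assumption 1 (Feeder).** The true network satisfies the following.

1. $G-0$ is connected and $b\ne0$.
2. $\operatorname{Re}Y\succ0$, and the no-load voltage $-Y^{-1}b$ has no zero entry.
3. The load vectors $p^1,\dots,p^T$ behind the snapshots $v^1,\dots,v^T$ have a joint density.

Feeders that meet only at the slack bus can be treated separately. Condition 3 includes the log-normal models of [1], [2].

### C. The Voltage Manifold

A vector $v$ with nonzero entries is *consistent* with a network $(Y',b')$ and nonzero numbers $\omega'_k$ if

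$$\operatorname{Im}\frac{(Y'v+b')_k}{\omega'_kv_k}=0,\qquad k\in[n].\tag{2}$$

Every snapshot is consistent with the network that produced it. Setting $g_k=p_k/|v_k|^2$ in (1) gives the rational parametrization

$$v(g)=-Z(g)\,b,\qquad Z(g)=\big(Y+\operatorname{diag}(\omega_kg_k)\big)^{-1}.\tag{3}$$

The inverse exists for $g\ge0$ because the matrix has positive definite Hermitian part. We regard (3) as a function on the dense open set $\mathcal U\subset\mathbb R^n$ where $Z(g)$ exists and $v(g)$ has no zero entry.

### D. Locked Buses

For distinct load buses define

$$\eta_{jk}(g)=\omega_j\big(Z_{jj}-Z_{kj}\,v_j/v_k\big)=\frac{\partial}{\partial g_j}\log\frac{v_k}{v_j}.$$

**Definition 1.** Buses $j,k$ are *locked* if $\eta_{jk}$ and $\eta_{kj}$ are both real throughout $\mathcal U$. A feeder is *unlocked* if it has no locked pair.

Thus two buses are locked when neither $g_j$ nor $g_k$ ever moves the phase angle between them.

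**Proposition 1.**

(a) Every feeder is unlocked provided each $\theta_j$ avoids at most $n-1$ values, which depend only on $(Y,b)$.

(b) Suppose the unreduced network is radial and shunt-free, with positive line resistances. If every line has $X/R>\max_k\tan\theta_k$, or every line has $X/R<\min_k\tan\theta_k$, then the feeder is unlocked.

The proof is in Appendix B.

## III. Privacy Preliminaries

### A. Threat Model

The adversary sees exact released phasors and needs no knowledge of the load distribution. We consider three levels of side information: none, the power factors, and the power factors together with $G$.

### B. Differential Privacy and Adjacency

Let $P_Y$ be the law of the release. The $(\varepsilon,\delta)$-DP condition for a pair $Y,Y'$ requires

$$P_{Y'}(E)\le e^\varepsilon P_Y(E)+\delta$$

for all events $E$, and likewise with the roles exchanged [10]. The probabilistic DP used in [1], [2] implies this condition. In those papers, adjacent networks are close in Frobenius norm and have the same set of reachable voltages. We use only one consequence of adjacency: snapshots of $Y$ are consistent with $Y'$.

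### C. The Reconstruction Procedure

**Algorithm 1 (Reconstruction from voltages).**

1. For each $k\in[n]$, find a smallest set $N\subseteq\{0,\dots,n\}\setminus\{k\}$ admitting a nonzero $a\in\mathbb C^N$ and a real $\kappa$ with
$$\operatorname{Im}\sum_{j\in N}a_j\,v_j^t/v_k^t=\kappa,\qquad t=1,\dots,T.\tag{4}$$
2. Form row $k$ with off-diagonal entries $a$ and diagonal entry $-\mathrm i\kappa$.
3. Multiply the rows by nonzero numbers $\omega'_k$, chosen along a spanning tree of the load buses so that the matrix becomes symmetric. Return the resulting $(Y',b',\omega')$.

Each test in step 1 is a real null-space computation. The procedure takes polynomial time for bounded $\Delta$.

## IV. Privacy Analysis

We first find all relations of the form (2) that hold at one bus. Symmetry of $Y$ then ties the buses together. Finally we count the snapshots needed to impose these relations.

### A. Relations at a Single Bus

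**Proposition 2.** Let the feeder be unlocked, let $k\in[n]$, and let $\ell$ be a complex affine function on $\mathbb C^n$. If $\ell(v(g))/v_k(g)$ is real on a set of positive measure, then for some real $\sigma,\lambda$,

$$\ell(v)=\sigma v_k+\lambda\,(Yv+b)_k/\omega_k\qquad\text{for all }v\in\mathbb C^n.$$

The proof is in Appendix C.

### B. The Adjacency Class

**Theorem 1.** Let the feeder be unlocked. If a snapshot is consistent with $(Y',b',\omega')$ with positive probability, then there are $c\in\mathbb C$ and $\sigma\in\mathbb R^n$ such that

$$Y'=cY+\operatorname{diag}(\sigma_k\omega'_k),\qquad b'=cb,\qquad c\,\omega_k\in\mathbb R\,\omega'_k\ \text{ for all }k.\tag{5}$$

Conversely, (5) makes every snapshot consistent. If $\omega'=\omega$, then $c$ is real.

The term $\sigma_k\omega'_k$ is a shunt with the power factor of the local load. We call such a shunt *load-like*.

**Corollary 1.** Let the feeder be unlocked, and let the release contain at least one snapshot. Let $(Y',b')$ be another network, operated with the same power factors.

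(a) Unless (5) holds, the two release laws are mutually singular. The pair then violates $(\varepsilon,\delta)$-DP for every finite $\varepsilon$ and every $\delta<1$. This applies whenever one line between two load buses is opened, closed or altered.

(b) Every network adjacent to $Y$ in the sense of [1] or [2] satisfies (5) with $c$ real.

(c) In (b), $c=1$ if $b'=b$. The same holds if the manifolds also share a daylight voltage at which some public PV injection is not a real multiple of $\bar\omega_k$ at its bus $k$.

Both results are proved in Appendix D.

The likelihood bounds of [1], [2] are conditional on adjacency, and Corollary 1 does not contradict them. It shows that the adjacency class has dimension at most $n+1$, and that in case (c) it varies only the load-like shunts of the reduced network. The count $n^2-n$ in [1] imposes $n$ constraints, which is the number contributed by one voltage vector. Equality of manifolds imposes them at every point. The privacy of the historical loads follows from post-processing and is unaffected.

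**Remark 1 (Finite precision).** Total variation distance is lower semicontinuous under weak convergence. For a pair as in (a) and fixed $\varepsilon$ and $\delta<1$, the guarantee therefore also fails once rounding errors or added noise are small enough. We do not quantify this threshold.

### C. Reconstruction Without Side Information

**Theorem 2.** Let the feeder be unlocked. If $T\ge2\Delta+1$, then Algorithm 1 almost surely returns the graph $G$ and a triple of the form (5) with $c\ne0$. If $G$ is a tree and $1\le T\le2\Delta-1$, then the snapshots are also consistent with triples on $G$, arbitrarily close to the true one, that are not of the form (5).

The proof is in Appendix D.

### D. The Exact Number of Snapshots

Now let the power factors be public, so that (2) is linear in $(Y',b')$. Let $\Gamma\supseteq G$ be a graph of candidate lines. The snapshots *determine the feeder within* $\Gamma$ if every consistent network supported on $\Gamma$ satisfies (5) with $\omega'=\omega$. In that case one null-space computation recovers the feeder.

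For $S\subseteq[n]$, let $m(S)$ be the number of edges of $G$ with both ends in $S\cup\{0\}$. Let $\operatorname{comp}(S)$ be the number of components of $G-(S\cup\{0\})$. Define

$$\tau(G)=1+\max_{\emptyset\ne S\subseteq[n]}\left\lceil\frac{2m(S)+\operatorname{comp}(S)-1}{|S|}\right\rceil.\tag{6}$$

**Theorem 3.** Fix $G$ and the power factors. For Lebesgue-almost every feeder with graph $G$, the following hold almost surely.

(a) *Known topology.* $T$ snapshots determine the feeder within $G$ if and only if $T\ge\tau(G)$.

(b) *Unknown topology.* $T$ snapshots determine the feeder within the complete graph if and only if $T\ge n+2$.

The necessity statements hold for every feeder and all snapshots.

The proof occupies Appendices E and F.

Formula (6) has a direct reading. The buses of $S$ supply $T|S|$ equations. Only these can fix the $|S|$ shunt parameters in $S$, the $m(S)$ complex admittances, and the scales of the components left when $S$ is removed, apart from one overall scale. The theorem says that there is no other obstruction. This is the difficult direction, because all buses share the same snapshots and those snapshots lie on the manifold of the unknown network.

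Part (b) can be compared with measuring all currents. Given $n$ snapshots, some nonzero $u\in\mathbb C^{n+1}$ satisfies $u^\top(1,v^t)=0$ for every $t$. Adding $uu^\top$ to the admittance matrix on $\{0,\dots,n\}$ then changes no current. This is the argument of [6] with shunts allowed, and it shows that $n+1$ snapshots are needed even with currents. Apart from the ambiguity (5), withholding all load values costs the adversary one snapshot.

## V. Examples

**Radial graphs.** If $G$ is a tree, then $2m(S)+\operatorname{comp}(S)-1\le\sum_{k\in S}\deg k$. A single bus of maximum degree gives $\tau\ge\Delta$. Hence $\tau\in\{\Delta,\Delta+1\}$, whatever the size of the feeder.

**Extra lines can help the adversary.** A hub joined to the slack bus and to $n-1$ leaves has $\tau=n+1$. Now connect the leaves in a chain. Then $m(S)\le2|S|$, and $\operatorname{comp}(S)\le|S|+1$ because $G-0$ has a Hamiltonian path. Thus $\tau\le6$.

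**One night of data.** Ten dark hours at the 15-minute resolution of [1] give 40 snapshots. Theorem 2 then applies whenever the reduced graph has $\Delta\le19$.

**A locked family.** Suppose there are no shunts, all loads share an angle $\theta$, and every line has $X/R=\tan\theta$. Then all snapshots are real, and each is consistent with every network of this kind. Theorem 1 therefore needs a nondegeneracy hypothesis.

## VI. Conclusion

Random active loads at fixed power factors leave $n$ exact equations for the network in every released snapshot. For an unlocked feeder these equations determine every line up to a common scale, and for generic admittances Theorem 3 gives the exact number of snapshots they require. A mechanism meant to hide lines must break these equations, for example by randomizing power factors, perturbing the output, or withholding phase angles. Our results concern exact phasors. The conditioning of the reconstruction under noise remains to be studied.

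## Appendix

### A. Supporting Lemma

**Lemma 1.** The tuple $(g^1,\dots,g^T)$ almost surely avoids any given null set. If $E$ is a real vector space of real rational functions of $g$ with $\dim E\le T$, then almost surely no nonzero member of $E$ vanishes at every $g^t$.

*Proof.* The map $g\mapsto p=(g_k|v_k(g)|^2)_k$ is smooth for $g>0$. Applied to all $T$ snapshots, it sends null sets to null sets, which the loads avoid almost surely. For a basis $f_1,\dots,f_d$ of $E$, linear independence makes $\det[f_i(g^t)]_{i,t\le d}$ a nonzero rational function. Its zero set is null. ∎

### B. Proof of Proposition 1

(a) Evaluate at $g=0$, where $Z$ and $v$ do not depend on $\theta$. If $\eta_{jk}=\eta_{kj}=0$, then $Z_{jj}Z_{kk}=Z_{jk}^2$. This is impossible because $Y^{-1}$ has positive definite Hermitian part. So one of the two, say $\eta_{jk}$, is $\omega_j$ times a nonzero constant. It is real for at most one value of $\theta_j$.

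(b) Here $v(0)=\mathbf 1$, and $Z_{jk}(0)$ is the impedance shared by the paths from the slack bus to $j$ and to $k$. Hence $\eta_{jk}(0)=\omega_j(R+\mathrm iX)$, where $R+\mathrm iX$ is the impedance of the path from $j$ to the last common vertex. After exchanging $j$ and $k$ if necessary, this path is nonempty. Then $\operatorname{Im}\eta_{jk}(0)=X-R\tan\theta_j\neq0$. ∎

### C. Proof of Proposition 2

Let $f(g)=\ell(v(g))/v_k(g)$. Its imaginary part is rational, so $f$ is real on all of $\mathcal U$.

*Step 1: Varying two loads.* Fix $j\ne k$ and $g^\circ\in\mathcal U$. Let $g=g^\circ+xe_j+ye_k$ and $u_i=v_i(g)/v_i(g^\circ)$. With $\zeta_{ih}=Z_{ih}\omega_hv_h/v_i$ evaluated at $g^\circ$, equation (3) gives

$$u_i=1-\zeta_{ij}\,xu_j-\zeta_{ik}\,yu_k.\tag{7}$$

Subtracting the cases $i=j$ and $i=k$ yields $u_j(1+\eta_{jk}x)=u_k(1+\eta_{kj}y)$, with $\eta$ evaluated at $g^\circ$.

The affine function $\ell(v)-f(g^\circ)v_k$ vanishes at $v(g^\circ)$. By (7), its value at $v(g)$ is a linear combination of $xu_j$ and $yu_k$. Therefore, for constants $\beta_j,\beta_k$,

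$$f(g)-f(g^\circ)=\beta_ky+\beta_jx\,\frac{1+\eta_{kj}y}{1+\eta_{jk}x}.\tag{8}$$

*Step 2: Real coefficients.* The Taylor coefficients of $x$, $xy$ and $x^2$ in (8) are $\beta_j$, $\beta_j\eta_{kj}$ and $-\beta_j\eta_{jk}$. All are real. Since $j,k$ are not locked, one of $\eta_{jk},\eta_{kj}$ is nonreal on a dense set of points $g^\circ$. On that set $\partial f/\partial g_j=\beta_j=0$. Thus the rational function $f$ depends only on $g_k$, and (8) gives $f=\sigma-\lambda g_k$ with $\sigma,\lambda$ real.

*Step 3: Identifying $\ell$.* Since $g_kv_k=-(Yv+b)_k/\omega_k$, the affine function $\ell-\sigma v_k-\lambda(Yv+b)_k/\omega_k$ vanishes on $v(\mathcal U)$. The derivative $\partial v/\partial g=-Z\operatorname{diag}(\omega_iv_i)$ is an invertible complex matrix, so this affine function is zero. ∎

### D. Proofs of Theorem 1, Corollary 1 and Theorem 2

*Theorem 1.* By Lemma 1, consistency holds on a set of $g$ of positive measure. Apply Proposition 2 to $\ell=(Y'v+b')_k/\omega'_k$. Row $k$ of $(Y',b')$ is then $c_k=\lambda_k\omega'_k/\omega_k$ times the true row, plus $\sigma_k\omega_k'$ on the diagonal. Symmetry gives $c_j=c_k$ on each edge of the connected graph $G-0$, which proves (5). The converse follows by substitution in (2). ∎

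*Corollary 1.* If (5) fails, the event that the first snapshot is consistent with $Y'$ has probability $0$ under $Y$ and $1$ under $Y'$. Changing one line between load buses leaves $b$ fixed, which would force $c=1$, but it changes an off-diagonal entry of $Y$. This proves (a). Part (b) is Theorem 1.

For (c), the case $b'=b$ follows from $b\neq0$. At a common daylight voltage with PV injection $s_k^g$, both networks satisfy

$$\operatorname{Im}\big(\bar v_k(Yv+b)_k/\omega_k\big)=\operatorname{Im}\big(\bar s_k^g/\omega_k\big)\ne0.$$

Passing to (5) multiplies the left side by $c$, so $c=1$. ∎

*Theorem 2.* The true neighbor set of $k$ solves (4) with $a_j=Y_{kj}/\omega_k$. For any $N$ with $|N|\le\deg k$, the functions $\operatorname{Im}\sum_N a_jv_j/v_k-\kappa$ form a space of dimension at most $2\Delta+1$. By Lemma 1, almost surely every solution of (4) on such a set holds identically in $g$. By Proposition 2, $a$ is a nonzero real multiple of $(Y_{kj}/\omega_k)_{j\ne k}$. So $N$ is the true neighbor set, and step 2 recovers row $k$ divided by $\omega_k$, up to a real factor and a real diagonal term. Step 3 then gives (5).

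Now let $G$ be a tree, $\deg k=\Delta$ and $T\le2\Delta-1$. On the true neighbor set, (4) has $2\Delta+1$ real unknowns, so its solution space has dimension at least two. Choose a solution $a'$ near the true one $a$ and outside $\mathbb Ra$. Use it, multiplied by $\omega_k$, as row $k$.

Each component of $G-\{0,k\}$ contains exactly one neighbor $j$ of $k$. Multiply the rows and the numbers $\omega_i$ of that component by $a'_j/a_j$. The resulting triple is symmetric and consistent with all snapshots. It is not of the form (5), since $a'\notin\mathbb Ra$. ∎

### E. A Determinant Lemma

Let $\Gamma\supseteq G$ have $m$ edges. A *scheme* consists of:

- a numbering $0,1,\dots,n$ of the buses, starting at the slack bus;
- for each $l\ge1$, a *parent* $\pi(l)<l$ adjacent to $l$ in $G$, with $\pi(l)=0$ only for $l=1$;
- an acyclic *blue* orientation of $\Gamma$ in which every edge points to its later end, except that an edge $l\pi(l)$ with $l\ge2$ may point to $\pi(l)$. In that case $l$ is called *reversed*.

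A *red* orientation of $\Gamma$ is one that contains $l\to\pi(l)$ for every non-reversed $l$ and has no arc into $0$ except $1\to0$. A vector $(d_k)_{k\in[n]}$ is *admissible* if, for some red orientation,

$$d_k=1+\text{blue indegree of }k+\text{red indegree of }k.$$

Introduce complex variables $\gamma_l^t$, and set

$$v_0^t=w_0^t=1,\qquad v_l^t=\frac{v^t_{\pi(l)}}{\gamma_l^t+\mathrm i},\qquad w_l^t=\frac{w^t_{\pi(l)}}{\gamma_l^t-\mathrm i}.\tag{9}$$

Take unknowns $A_e,B_e$ for each edge of $\Gamma$ and $C_k$ for each load bus, with $A_{10}$ fixed at zero. Given finite index sets $D_k$, consider

$$\sum_{j\sim k}A_{kj}\frac{v_j^t}{v_k^t}-\sum_{j\to k\text{ blue}}B_{kj}\frac{w_j^t}{w_k^t}+C_k=0,\qquad k\in[n],\ t\in D_k.\tag{10}$$

**Lemma 2.** Suppose $\sum_k|D_k|=2m+n-1$, so that (10) is square. Its determinant is a nonzero function of $\gamma$ if and only if $(|D_k|)$ is admissible.

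The induction removes one vertex at a time, as in the Henneberg constructions of rigidity theory. It uses both directions of the statement.

*Proof of necessity.* Let $l\ge2$ be non-reversed. To the column of $A_{l\pi(l)}$ add the column of $B_{l\pi(l)}$ and $-2\mathrm i$ times the column of $C_l$. By (9), the result vanishes on the rows of bus $l$. A nonzero term in the expansion of the determinant now assigns each column to a bus, with $|D_k|$ columns assigned to $k$. The assignment of the $A$-columns, together with $1\to0$, is a red orientation that proves admissibility.

*Proof of sufficiency.* For $n=1$ there are two equations $-B_{10}(\gamma_1^t-\mathrm i)+C_1=0$, and they are independent.

Let $n\ge2$. Write $\pi=\pi(n)$ and $\gamma_t=\gamma_n^t$, and let $N$ be the neighbor set of $n$ in $\Gamma$. In a red orientation proving admissibility, let $J\subseteq N$ be the set of heads of arcs leaving $n$. Put $s=|N|-|J|$. Then

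$$|D_n|=\begin{cases}|N|+s+1,&n\text{ not reversed (so }\pi\in J),\\ |N|+s,&n\text{ reversed.}\end{cases}\tag{11}$$

Call the rows of buses $k<n$ and the unknowns of $\Gamma-n$ *old*. Fix generic values of $\gamma_k^t$ for $k<n$, so that every admissible square selection of old rows is nonsingular on the old unknowns. We may also assume that every square submatrix of $(v_j^t)_{t,\,j<n}$ and of $(w_j^t)_{t,\,j<n}$ is nonsingular. Indeed, by (9) the $v_j^t$ with $j\geq1$ are algebraically independent, and so are the $w_j^t$.

*Step 1: The reversed edge.* If $n$ is reversed, pick $t^*\in D_\pi$. Multiply the column of $B_{n\pi}$ by $\gamma_{t^*}-\mathrm i$ and let $\gamma_{t^*}\to\mathrm i$. Up to sign, this column tends to the unit vector of row $(\pi,t^*)$, and all other entries stay finite. So it suffices to delete that row and column and continue with $\gamma_{t^*}=\mathrm i$. From now on $D_\pi$ denotes the reduced set.

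In both cases, $(|D_k|-1_{k\in J})_{k<n}$ is now admissible for $\Gamma-n$.

*Step 2: Eliminating the old unknowns.* By induction, the old columns are independent. The quotient of the space indexed by old rows by the span of these columns has dimension $|J|$. Let $\mathbf e_{k,t}$ be the image in this quotient of the unit vector of row $(k,t)$.

Put $a=(A_{nk})_{k\in N}$ and $x_t=v_n^t$. The old rows can be solved, uniquely, exactly when $\Phi a=0$, where column $k$ of $\Phi$ is

$$\sum_{t\in D_k}\frac{x_t}{v_k^t}\,\mathbf e_{k,t}\qquad(D_0=\emptyset).$$

Call $J'\subseteq N\setminus\{0\}$ with $|J'|=|J|$ a *base* if $(|D_k|-1_{k\in J'})_{k<n}$ is admissible. By the induction hypothesis, for any choice of $t(k)\in D_k$,

$$\{\mathbf e_{k,t(k)}\}_{k\in J'}\text{ is a basis}\iff J'\text{ is a base}.\tag{12}$$

Hence the minor of $\Phi$ on $J'$ vanishes unless $J'$ is a base. For a base it is a nonzero polynomial in $x$, because the monomial $\prod_{k\in J'}x_{\min D_k}$ arises from exactly one choice of the $t(k)$. So the bases form a matroid on $N$. Every element $k$ of a base has $|D_k|\ge2$, since admissible vectors have positive entries.

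*Step 3: Freezing the kernel.* Choose indices $t_1,\dots,t_q$ and classes

$$N_i=\{k\in N:t_i\in D_k\}\setminus(N_1\cup\dots\cup N_{i-1})$$

as follows. While the classes chosen so far do not span the matroid, take $k$ outside their span and take $t_i\in D_k$ different from $t^*$. If $n$ is not reversed, start with $k=\pi$. Let $r_i\ge1$ be the increase in rank due to $N_i$, and let $Q=\{t_1,\dots,t_q\}$.

Set $x_{t_i}=M^{q+1-i}$ and let $M\to\infty$, keeping the other $x_t$ fixed. By (9), $\gamma_t\to-\mathrm i$ for $t\in Q$. Give weight $q+1-i$ to the elements of $N_i$ and weight $0$ to all others. The minor on a base of weight $W$ is $O(M^W)$. The bases of maximum weight are those with exactly $r_i$ elements in each $N_i$. By (12), their minors have nonzero leading coefficients, which do not involve the remaining $x_t$.

Thus $\ker\Phi$ converges to an $s$-dimensional space $L\subseteq\mathbb C^N$ that is *independent of the $\gamma_t$ with $t\notin Q$*. It is the kernel of a matrix whose column bases are the bases of maximum weight.

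If $r_i=|N_i|$, every such base contains $N_i$, so all vectors of $L$ vanish on $N_i$. Since $\sum_i(|N_i|-r_i)\le s$, at least $q-s$ classes have this property. The support $N'$ of $L$ therefore satisfies $|N'|\le|N|+s-q$. By (11),

$$|D_n\setminus Q|\ge\begin{cases}|N'|+1,&n\text{ not reversed},\\|N'|,&n\text{ reversed.}\end{cases}\tag{13}$$

If $n$ is not reversed, then $\pi\in N_1\cap J$ lies in some base of maximum weight. Hence the unit vector $e_\pi$ is not in $L$.

*Step 4: The rows of bus $n$.* Put $\tilde a=(B_{nk})_{k\in N}$, with $\tilde a_\pi=0$ if $n$ is reversed, and write $C_n=2\mathrm i\,z$. The rows of bus $n$ are

$$(\gamma_t+\mathrm i)\frac{(a+ze_\pi)^\top v_N^t}{v_\pi^t}=(\gamma_t-\mathrm i)\frac{(\tilde a+ze_\pi)^\top w_N^t}{w_\pi^t},\qquad t\in D_n.$$

It suffices to show that this square system, restricted to $a\in L$ and with $\gamma_t=-\mathrm i$ on $Q$, is nonsingular for some values of the free $\gamma_t$. Its determinant is a polynomial in them, so we may use the values $\mathrm i$ and $-\mathrm i$. These give, respectively, rows of the two types

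$$\text{(V)}\quad(a+ze_\pi)^\top v_N^t=0,\qquad\qquad\text{(W)}\quad(\tilde a+ze_\pi)^\top w_N^t=0.$$

Regard the rows (V) with $t\in D_n\setminus Q$ as functionals of $(a,z)\in L\oplus\mathbb C$. None is zero, so we can choose a maximal independent subset that contains $t^*$ whenever $t^*\in D_n$. Use type (V) on this subset and type (W) on the rest of $D_n$.

Suppose $n$ is not reversed. By (13), the rows (V) force $a+ze_\pi=0$. Since $e_\pi\notin L$, this gives $a=0$ and $z=0$. So there are $s+1$ rows (V), and the $|N|$ rows (W) force $\tilde a=0$.

Suppose $n$ is reversed. By (13), the rows (V) force $a=0$ when $z=0$, so their number is $s+1$ or $s$.

- If it is $s+1$, then $a=0$ and $z=0$. The $|N|-1$ rows (W) force $\tilde a=0$, because $\tilde a_\pi=0$.
- If it is $s$, the $|N|$ rows (W) force $\tilde a+ze_\pi=0$. Hence $z=0$ and $\tilde a=0$, and then $a=0$.

The limiting system is nonsingular in all cases, which completes the induction. ∎

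### F. Proof of Theorem 3

We prove necessity by counting, reduce sufficiency to Lemma 2, and then construct the required schemes.

Modulo load-like shunts, the networks supported on $\Gamma$ form a real vector space of dimension $2m+n$. The snapshots impose the $nT$ linear equations (2), and the true network is a nonzero solution. The feeder is determined exactly when these equations have rank $2m+n-1$.

*Step 1: Necessity.* Let $\Gamma=G$ and $S\ne\emptyset$. On each component of $G-(S\cup\{0\})$, multiply the true rows by an arbitrary real number. Choose freely the entries on the $m(S)$ edges inside $S\cup\{0\}$ and the diagonal entries in $S$. Complete the matrix by symmetry.

This gives a subspace of dimension $\operatorname{comp}(S)+2m(S)+|S|$ on which all equations outside $S$ hold. Uniqueness therefore requires $T|S|\ge\operatorname{comp}(S)+2m(S)+|S|-1$ for all $S$, that is, $T\ge\tau(G)$.

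For the complete graph the whole space has dimension $n(n+2)$. So $T\le n+1$ leaves a solution space of dimension at least $n\ge2$.

*Step 2: From schemes to snapshots.* Suppose some scheme has an admissible vector with all $d_k\le T$. We show that $T$ snapshots suffice. Take $D_k=\{1,\dots,d_k\}$ and $\rho_k=\omega_k/\bar\omega_k$. Multiplying (2) by $2\mathrm i\omega_k$ gives

$$\sum_{j\sim k}A_{kj}\frac{v^t_j}{v^t_k}-\rho_k\sum_{j\sim k}B_{kj}\frac{w^t_j}{w^t_k}+C_k=0,\tag{14}$$

where $w=\bar v$, $A_{kj}=Y'_{kj}$, $B_{kj}=\bar Y'_{kj}$ and $C_k=Y'_{kk}-\rho_k\bar Y'_{kk}$. These are coordinates on the complexification of our real space, so we may compute the rank with $A,B,C$ as independent complex unknowns.

Substitute (9) into (14), drop the column of $A_{10}$, and keep the rows with $t\in D_k$. Since the blue orientation is acyclic, there are integers $h_k$ that increase strictly along blue arcs. Put $\rho_k=M^{h_k}$, and divide each $B$-column by the value of $\rho$ at its blue head. As $M\to\infty$, the matrix tends to that of (10).

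By Lemma 2, the determinant is therefore a nonzero rational function of $(\gamma,\rho)$. It is then nonzero at some point with all $\gamma_l^t$ real and all $|\rho_k|=1$. At this point $w=\bar v$. Choose nonzero $\omega_k$ with $\omega_k/\bar\omega_k=\rho_k$.

These vectors $v^t$ are limits of vectors of the form (3). For $\mu>0$ take

$$Y_{l\pi(l)}=-\mu^l\omega_l,\qquad Y_{ll}=\mathrm i\mu^l\omega_l,\qquad g_l^t=\mu^l\gamma_l^t,$$

with no other edges. Row $l$ of the equation defining (3), divided by $\mu^l\omega_l$, tends to $(\gamma^t_l+\mathrm i)v_l=v_{\pi(l)}$ as $\mu\to0$. So for small $\mu$ the equations (2) have rank $2m+n-1$.

For nonzero $z_k$ with $z_0=1$, the substitution

$$v_k\mapsto v_k/z_k,\qquad Y_{kj}\mapsto z_kz_jY_{kj},\qquad \omega_k\mapsto z_k^2\omega_k$$

preserves (3), the support of the network, and the rank of (2). We may thus take $\omega$ to be the prescribed vector.

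Some minor of order $2m+n-1$ is consequently a nonzero real rational function of $g^1,\dots,g^T$ and of the entries of a network supported on $G$. The witness need not be physical for this conclusion. By Fubini's theorem and Lemma 1, the minor is almost surely nonzero for almost every feeder.

*Step 3: The complete graph.* Take a spanning tree of $G$ in which $0$ is a leaf, and number it so that parents precede children. Point every blue arc to its later end. Point the red arcs between load buses to their earlier ends, and the red slack arcs away from $0$, except for $1\to0$. Then $d_1=n+1$ and $d_k=n+2$ for $k\geq2$. This proves (b).

*Step 4: An orientation with small indegrees.* Let $\Gamma=G$ and $T=\tau(G)$. Fix a neighbor $r$ of $0$. Taking $S=\{r\}$ shows $T\ge3$.

We need an orientation of the kind studied by Frank and Gyárfás [12], and derive it from the following case of Edmonds' matroid intersection theorem [11]. Let the edges of a connected graph be partitioned into classes with nonnegative integer capacities. A spanning tree respecting the capacities exists if and only if deleting any collection of classes leaves a number of components that is at most one more than their total capacity.

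Double each edge of $G-0$ and subdivide each copy. The half-edges at bus $k$ form one class. Its capacity is $T-2$ if $k$ is adjacent to $0$, and $T$ otherwise. Deleting the classes of $S$ leaves $|S|+2m_0(S)+\operatorname{comp}(S)$ components, where $m_0(S)$ counts the edges of $G$ inside $S$. By (6), the condition of the theorem holds.

The resulting spanning tree contains both halves of certain copies, which form a spanning tree of $G-0$, and one half of every other copy. Direct the former copies toward $r$. Direct each other copy toward the bus whose half was chosen. Double the slack edges too, and direct them away from $0$, except for one copy $r\to0$.

In this orientation of the doubled graph, every bus has a directed path to $0$. Counting half-edges shows that every load bus has indegree at most $T-1$.

Call an edge a *double arc* if its two copies have the same direction. If double arcs form a directed cycle, reverse one copy of each. This preserves indegrees and reachability and lowers the number of double arcs. So we may assume there is no such cycle.

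*Step 5: Extracting a scheme.* We prove the following by induction on the number of vertices.

> Let a doubled simple graph be oriented with no directed cycle of double arcs, so that every vertex has a directed path to a vertex $o$. Suppose that every edge at $o$ has a copy entering $o$ (type *in*), or that every edge at $o$ has a copy leaving $o$ (type *out*). Then one copy of each edge can be colored blue, and the vertices can be listed starting with $o$, so that:
>
> 1. the blue arcs are acyclic;
> 2. the blue arcs at $o$ all enter it (type *in*) or all leave it (type *out*);
> 3. every other vertex has at least one arc, and at most one blue arc, to earlier vertices.

A single vertex is trivial. Otherwise, choose $u\ne o$ that sends no double arc to a vertex other than $o$. Every edge at $u$, except possibly $uo$, then has a copy entering $u$.

Let $V_2$ consist of the vertices all of whose directed paths to $o$ contain $u$, and let $V_1$ be the rest. Then $u\in V_2$ and $o\in V_1$, and no arc goes from $V_2\setminus\{u\}$ to $V_1$. The vertices of $V_1$ reach $o$ within $V_1$, and those of $V_2$ reach $u$ within $V_2$.

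Apply the induction hypothesis to $(V_1,o)$ with the given type and to $(V_2,u)$ with type *in*. List $V_1$ before $V_2$. On edges between the two parts, color a copy entering $V_2$, with one exception: in type *in*, if the edge $uo$ exists, color a copy $u\to o$.

In type *in*, no edge joins $o$ to $V_2\setminus\{u\}$, so property 2 holds in both types. No blue cycle passes through $o$, and all other blue arcs between the parts enter $V_2$. This gives property 1. A shortest path from $u$ to $o$ begins with an arc into $V_1$, and the only possible blue arc from $V_2$ to $V_1$ is $u\to o$. This gives property 3.

Apply the statement to the orientation of Step 4, with $o=0$ and type *out*. Color the remaining copies red. Let $\pi(l)$ be the head of the blue arc from $l$ to an earlier vertex if there is one, and otherwise the head of a red arc from $l$ to an earlier vertex.

The only arc into $0$ is the red arc $r\to0$. So $r$ is bus $1$, and no other bus has parent $0$. We have obtained a scheme and a red orientation with all $d_k\le T$. Step 2 now proves (a). ∎
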